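# A SHORT CONVERGENCE PROOF FOR THE INEXACT NEWTON METHOD WITH KRYLOV MULTISPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Huang and O'Leary that the finite difference inexact Newton method with Krylov multisplitting (KMS) converges quadratically near a root where the Jacobian is nonsingular and Lipschitz continuous. As in their theorem, tolerances and difference increments are bounded by multiples of the norm of the function. The proof uses one identity and the Taylor remainder bound, and it invokes no other convergence theorem. Convergence and the quadratic rate hold for every value of their parameter $\delta>0$. Their explicit error constant holds when $\delta\ge\sqrt m/6$, where $m$ bounds the dimension of the search space. Examples show that this restriction, which is absent from the original statement, cannot in general be weakened.

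**Key words.** inexact Newton method, GMRES, multisplittings, finite differences, quadratic convergence.

## 1. Introduction.

Large nonlinear systems are often solved without forming a Jacobian, by replacing each matrix-vector product with a difference of function values. The subject here is the effect of this replacement on local convergence.

**Problem:** Find $x^*$ with $g(x^*)=0$, where $g:D\subset\mathbb R^n\to\mathbb R^n$ is continuously differentiable on the open convex set $D$ and has Jacobian $H(x)$.

All norms are Euclidean unless marked otherwise. We make the usual assumption.

**(A)** The matrix $H(x^*)$ is nonsingular, with extreme singular values $\sigma_{\min}$ and $\sigma_{\max}$, and $H$ has Lipschitz constant $\gamma>0$ on a ball $U\subset D$ centered at $x^*$.

An inexact Newton method [4] sets $x_{k+1}=x_k+d_k$, where the residual $g(x_k)+H(x_k)d_k$ is small. Suppose that its norm is at most $\eta\|g(x_k)\|^2$, with $\eta<1$. A theorem of Brown [1], restated in [7, Theorem 3.1], gives a radius $\beta>0$ such that the iterates converge whenever $\|x_0-x^*\|\le\beta$, with

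$$
\|x_{k+1}-x^*\|\le\frac{\gamma+2\eta(\sigma_{\max}+\gamma\beta)^2}{\sigma_{\min}}\,\|x_k-x^*\|^2. \tag{1}
$$

Huang and O'Leary compute $d_k$ by a right-preconditioned GMRES variant of their KMS algorithm [6], using difference increments $h_k$. Their main theorem [7, Theorem 3.2] asserts (1) for this method. They take relative tolerances $\epsilon_k=\frac12\eta_k\|g(x_k)\|$ with $\eta_k\le\eta$, and assume that the $h_k$ are nonincreasing and the difference quotients are linearly independent. They also require, for some $\delta>0$,

$$
\|(h_1,\dots,h_{\max(n,k)})\|\le\delta,\qquad
\frac{\delta\gamma h_k}{\sigma_{\min}}\le\min\Bigl(1,\ \tfrac12\eta\|g(x_k)\|\Bigr). \tag{2}
$$

Their proof has three stages. It bounds the step by means of a QR factorization and a singular value perturbation estimate, converts the computed residual into a true residual, and then appeals to Brown's theorem. The shortest earlier treatment of finite difference Newton-GMRES known to us, that of Kelley [9, §§6.1–6.2], also passes through the true residual. Following Brown, it regards the difference quotients as exact products with a nearby matrix. It ends with an inexact Newton theorem, which rests in turn on the analysis of Newton's method. More general perturbations are studied in [2, 3].

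We estimate the new error directly. The step is the difference between the new error and the old one, so it needs no separate bound: its contribution can be moved to the other side of the error inequality. This one inequality replaces all three stages, including the proof of Brown's theorem. No matrix is factored or inverted, and no nearby Jacobian is constructed.

The ingredients are classical. Splitting the error into a Taylor remainder and perturbation terms is the textbook approach to Newton-like methods [5, Chapter 5], [9, §5.4]. Absorbing a perturbation proportional to the step is familiar from the perturbed Newton framework; see [8, Chapter 2]. Our contribution is to apply these devices directly to the computed residual and to determine the resulting constant.

This also reveals that a correction is needed. **As printed, with $\delta>0$ arbitrary, the assertion (1) in [7, Theorem 3.2] is false.** We prove convergence and the quadratic rate for every $\delta$, with the factor $2$ in (1) replaced by any $c\ge\frac12+\sqrt m/(4\delta)$. We also show that no smaller function of $m$ and $\delta$ will do. We consider only full steps, and do not treat the line search results of [7].

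Section 2 describes the algorithm, §3 contains the theorem and its proof, and §4 gives the examples.

## 2. The KMS Search Direction.

In the KMS algorithm, parallel multisplitting tasks generate vectors, and an accumulation task combines them into a direction. The origin of the vectors plays no role in our proof, so we describe only the accumulation. As in the analysis of [7], arithmetic is exact and there are no restarts. The outer iteration stops if $g(x_k)=0$.

**Accumulation for R-KMS-GMRES with Finite Differences**

> Given $x_k$, $h_k>0$, and $\epsilon_k\ge0$.
>
> For $j=1,2,\dots$
>
> 1. Orthonormalize the next vector received, extending the basis to $Q=[q_1,\dots,q_j]$. If that vector adds no new direction, use any unit vector orthogonal to the previous ones.
> 2. Extend $W=[w_1,\dots,w_j]$ by $w_j=\bigl(g(x_k+h_kq_j)-g(x_k)\bigr)/h_k$.
> 3. Choose $z$ to minimize $\|g(x_k)+Wz\|$.
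> 4. If $\|g(x_k)+Wz\|\le\epsilon_k\|g(x_k)\|$, set $x_{k+1}=x_k+Qz$ and exit.
>
> endfor

We let $m$ denote an upper bound on the number of columns formed at any Newton iteration. The choice $m=n$ is always available.

## 3. Local Convergence for Nonlinear Equations.

The only analytic tool we need is the Taylor bound

$$
\|g(y)-g(x)-H(x)(y-x)\|\le\tfrac{\gamma}{2}\|y-x\|^2,\qquad x,y\in U. \tag{3}
$$

It holds because the vector on the left equals $\int_0^1\bigl(H(x+t(y-x))-H(x)\bigr)(y-x)\,dt$.

**THEOREM 3.1. Local Convergence with Finite Differences.** *Assume* (A), *let $\delta,\eta>0$, and suppose that*

$$
\epsilon_k\le\tfrac12\eta\|g(x_k)\|,\qquad
\frac{\delta\gamma h_k}{\sigma_{\min}}\le\tfrac12\eta\|g(x_k)\|. \tag{4}
$$

*Fix $c\ge\frac12+\frac{\sqrt m}{4\delta}$. If $\beta>0$ is sufficiently small and $\|x_0-x^*\|\le\beta$, then the iterates of §2 are well defined, converge to $x^*$, and satisfy*

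$$
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2,\qquad
C=\frac{\gamma+c\,\eta(\sigma_{\max}+\gamma\beta)^2}{\sigma_{\min}}. \tag{5}
$$

*In particular, if $\delta\ge\sqrt m/6$, then $c=2$ is allowed and* (1) *holds.*

*Proof.* Write $\sigma=\sigma_{\min}$ and $L=\sigma_{\max}+\gamma\beta$. Take $\beta$ so small that $2\sigma C^2\beta\le\gamma$ and $U$ contains the closed ball of radius $\beta+\sigma\eta L\beta/(2\gamma\delta)$ about $x^*$. Since $\sigma C\ge\gamma$, we have $C\beta\le\frac12$.

Suppose that $e=x_k-x^*$ has norm at most $\beta$, and write $g,H$ for $g(x_k),H(x_k)$. The Lipschitz condition gives $\|g\|\le L\|e\|$ and $\|Hv\|\ge(\sigma-\gamma\beta)\|v\|$ for all $v$. By (4), the points $x_k+h_kq_i$ lie in $U$, so (3) gives $\|w_i-Hq_i\|\le\gamma h_k/2$. Hence, for every $z$,

$$
\|(W-HQ)z\|\le\tfrac12\gamma h_k\|z\|_1\le\tau\|z\|,\qquad
\tau:=\tfrac12\gamma h_k\sqrt m\le\bigl(c-\tfrac12\bigr)\eta L^2\|e\|,
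$$

where the last inequality uses (4) and $\sigma\le L$. By the choice of $\beta$,

$$
\mu:=\sigma-\gamma\beta-\tau\ \ge\ \sigma-\sigma C\beta\ \ge\ \sigma-\frac{\gamma}{2C}\ >\ 0.
$$

Since $\|Wz\|\ge\mu\|z\|$, the columns of $W$ are independent. The accumulation therefore exits at the latest when $j=n$, where the computed residual is zero.

The new error $e_+=e+Qz$ satisfies the identity

$$
He_+=(He-g)+(g+Wz)-(W-HQ)z. \tag{6}
$$

The first term on the right has norm at most $\frac\gamma2\|e\|^2$, by (3). The second has norm at most $\frac12\eta L^2\|e\|^2$, by the exit test. The third has norm at most $\tau(\|e\|+\|e_+\|)$, because $\|z\|=\|Qz\|=\|e_+-e\|$. Moving $\tau\|e_+\|$ to the left gives

$$
\mu\|e_+\|\le\bigl(\tfrac\gamma2+c\,\eta L^2\bigr)\|e\|^2
=C\Bigl(\sigma-\frac{\gamma}{2C}\Bigr)\|e\|^2\le C\mu\|e\|^2 .
$$

Thus $\|e_+\|\le C\|e\|^2\le\frac12\|e\|$, and the theorem follows by induction. ∎

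The hypotheses of [7, Theorem 3.2] imply (4). We have not used the monotonicity of $h_k$, the first condition in (2), or the bound $\eta<1$. Linear independence of the difference quotients is now a consequence of the proof.

The same argument yields Brown's estimate (1). With exact products we have $W=HQ$ and may take $\tau=0$. The last display then holds for $\epsilon_k\le\eta\|g(x_k)\|$ and any $c\ge1$.

The degenerate case $\gamma=0$ is immediate. Provided the difference points lie in $U$, we again have $W=HQ$. Then (6) gives $\sigma\|e_+\|\le\frac12\eta L^2\|e\|^2$, which yields the conclusion for small $\beta$.

## 4. Examples Concerning the Error Constant.

The proof in [7] uses the bound $\|W-HQ\|\le\delta\gamma h_k/2$, drawn from Taylor remainders of size $\gamma h_k^2/2$ and the inequality $h_k\le\delta/\sqrt n$. The columns of $W-HQ$, however, are those remainders divided by $h_k$. Our first example shows that the discrepancy affects the statement as well as the proof. The second shows that the lower limit on $c$ in Theorem 3.1 is sharp.

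In both examples $\epsilon_k=\frac12\eta\|g(x_k)\|$, the starting point depends on a small $t>0$, and the violation occurs at the first step. At later steps, take $q_1$ along the exact Newton direction. Choose $h_k\le h_{k-1}/2$ so small that (4) holds and this one column passes the exit test. For small $t$, Theorem 3.1 keeps the iterates near $x^*$, and all the hypotheses of [7, Theorem 3.2], including (2), are satisfied.

**Example 1.** Let $n=m=1$ and $g(x)=x+x^2/2$ on $\mathbb R$, with $x^*=0$. Then $\gamma=\sigma_{\min}=\sigma_{\max}=1$. Take

$$
\eta=\tfrac12,\qquad \delta=\tfrac1{100},\qquad x_0=t,\qquad h_0=25t .
$$

Condition (4) holds because $\delta h_0=t/4\le g(t)/4$. Whatever the splitting, $q_1=\pm1$, and

$$
x_1=t-\frac{t+t^2/2}{1+t\pm h_0/2}=\frac{(1\pm25)\,t^2}{2+2t\pm25t}.
$$

Thus $|x_1|/x_0^2$ tends to $13$ or $12$ as $t\to0$. Any convergence radius satisfies $\beta<2$, since $-2$ is another root. The constant in (1) is therefore $1+(1+\beta)^2<10$, and (1) fails for every possible $\beta$.

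**Example 2.** Fix $m\ge1$, $\delta>0$, and $0<\eta<1$. Put $c_0=\frac12+\frac{\sqrt m}{4\delta}$, and let $0\le c<c_0$. Choose $\gamma>0$ so small that

$$
\gamma+c\,\eta(1+\gamma)^2<K:=\tfrac\gamma2+c_0\eta .
$$

On the open unit ball of $\mathbb R^m\times\mathbb R$, define

$$
g(y,s)=\bigl(y,\ s+\tfrac\gamma2\|y\|^2\bigr).
$$

Then $x^*=0$, $H(0)=I$, and $H$ has Lipschitz constant $\gamma$. The domain forces $\beta\le1$, so the constant $C$ in (5) is less than $K$.

With $a=(1,\dots,1)^T/\sqrt m$, take

$$
x_0=(ta,\ Kt^2),\qquad h_0=\frac{\eta t}{2\gamma\delta}.
$$

Since $\|g(x_0)\|\ge t$, condition (4) holds. Let $q_1,\dots,q_m$ be the first $m$ coordinate vectors.

This basis arises from a right preconditioner. With $H=H(x_0)$, the vectors $g(x_0),Hq_1,\dots,Hq_{m-1}$ are independent, so some nonsingular $G$ maps them to $q_1,\dots,q_m$. Then $q_i=G(HG)^{i-1}g(x_0)$, and these are the search vectors for the single splitting $H=M-N$ with $M=G^{-1}$.

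For $j<m$, the $m$th component of the computed residual is $t/\sqrt m$, so the exit test fails when $t$ is small. The last component of each $w_i$ is $\gamma(t/\sqrt m+h_0/2)$. Hence for $j=m$,

$$
g(x_0)-W(ta)=\Bigl(0,\ \bigl(K-\tfrac\gamma2-\tfrac{\eta\sqrt m}{4\delta}\bigr)t^2\Bigr)=\bigl(0,\ \tfrac12\eta t^2\bigr),
$$

and the minimizing $z$ passes the test. The step $Qz$ does not change the last coordinate, so

$$
\frac{\|x_1\|}{\|x_0\|^2}\ge\frac{K}{1+K^2t^2}>C
$$

for small $t$. Thus (5) can fail whenever $c<c_0$. Taking $c=2$ shows that (1) can fail, in dimension $n=m+1$, for every $\delta<\sqrt m/6$.

## 5. Conclusions.

Under assumption (A) and the parameter conditions (4), the local theory of the finite difference KMS Newton method follows from the identity (6).

1. The proof needs only an orthonormal basis and the exit test on the computed residual. It applies to any multisplitting and to any order in which the tasks report.
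2. The method is well defined and locally quadratically convergent for every $\delta>0$.
3. The constant stated in [7] is valid for $\delta\ge\sqrt m/6$. No weaker condition involving only $m$ and $\delta$ guarantees it.
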